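# How Many Voters Does It Take to Hide a Ballot?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic voting rule hides a ballot only behind the observer's uncertainty about the other ballots. Liu, Lu, Xia and Zikas quantified this by exact distributional differential privacy. With $n$ uniformly random votes and a fixed number $m$ of candidates, they found the same leakage $\Theta(1/\sqrt n)$ for many standard rules. We take the worst case over all i.i.d. vote distributions and let $m$ vary.

Our main theorem is that the least leakage of any Condorcet consistent rule is $\Theta(\min\{1,m/\sqrt n\})$. The lower bound covers randomized rules. The upper bound is attained by electing the Condorcet winner if there is one and the plurality winner otherwise. We also show that Borda leaks $\Theta(\min\{1,m^2/\sqrt n\})$ and that STV needs $2^{\Theta(m)}$ voters to make its leakage a small constant. For $n\ge m^3$, plurality leaks $\Theta(\sqrt{m/n})$, the optimal order among positional scoring rules. These upper bounds persist under arbitrarily correlated preferences, provided that turnout is independent with probabilities bounded away from 0 and 1.

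## 1 INTRODUCTION

Announcing a winner says something about every ballot. Differential privacy limits this disclosure by randomizing the outcome, which election law rarely permits. Distributional differential privacy (DDP) [Bassily et al., 2013] relies instead on what the observer does not know.

Liu et al. [2020] brought DDP to voting in order to compare rules. For fixed $m$ and uniformly random votes, they proved that plurality, Borda, maximin, Copeland and others all leak $\Theta(1/\sqrt n)$. They then ranked five rules numerically for three candidates.

Two difficulties remain. A rule is adopted before anyone knows the electorate, so a guarantee for one prior, or a finite list of priors, is hard to use. Also, a bound shared by all these rules cannot guide the choice among them. We address both by asking:

> *How large must the electorate be for a rule to protect every ballot, whatever distribution the votes come from?*

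### 1.1 OUR CONTRIBUTIONS

The *leakage* $\delta(r)$ of a rule $r$ is the least $\delta$ for which $r$ is $(0,\delta)$-DDP under every i.i.d. prior. This is the measure of Liu et al. with their set of priors made as large as possible. Throughout, $n$ exceeds an absolute constant, and asymptotic notation hides no dependence on $m$.

**Main Message 1: Condorcet consistency makes privacy require an electorate of order $m^2$, and that order suffices.**

**Theorem 1 (Condorcet Rules, Informal).** *Every Condorcet consistent rule, even a randomized one, leaks $\Omega(\min\{1,m/\sqrt n\})$. The Condorcet–plurality rule matches this bound.*

**Main Message 2: Over all i.i.d. priors, commonly-used rules differ in privacy by polynomial and exponential factors.**

| Rule | Leakage | Restriction |
|---|---|---|
| Median of first choices | $\Theta(1/\sqrt n)$ | |
| Plurality; best positional scoring rule | $\Theta(\sqrt{m/n})$ | $n\ge m^3$ |
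| Condorcet–plurality; best Condorcet rule | $\Theta(\min\{1,m/\sqrt n\})$ | |
| Borda | $\Theta(\min\{1,m^2/\sqrt n\})$ | |
| Copeland | $\Theta(m^2/\sqrt n)$ | $n\ge m^{16}$ |
| STV | $\Omega(\min\{1,1.2^m/\sqrt n\})$ and $O(3^m/\sqrt n)$ | |
| $k$-approval ($2\le k<m$), maximin ($m\ge4$) | tends to $1$ | $m$ fixed, $n\to\infty$ |

*Table 1: Worst-case leakage over all i.i.d. priors.*

In the uniform-prior experiments of Liu et al., 2-approval was the most private rule. In the worst case it gives no protection at all.

### 1.2 RELATED WORK

The closest work is Liu et al. [2020], which builds on noiseless privacy [Bhaskar et al., 2011; Bassily et al., 2013]. Ties and pivotal voters have been studied by Xia and Conitzer [2008], Mossel et al. [2013] and Xia [2021]. Their main results treat $m$ as a constant and impose nondegeneracy conditions on the vote distributions.

Another line of work randomizes the winner to obtain ordinary differential privacy, and studies the resulting loss in axioms, margins or distortion [Li et al., 2023; Hillebrand et al., 2026; Sakaue et al., 2026]. Our upper bounds concern rules that add no noise.

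The boundary of an intersection of $m$ halfspaces has been bounded in Gaussian space [Nazarov, 2003; Chernozhukov et al., 2015] and on the Boolean cube [Kane, 2014; O'Donnell et al., 2019]. These bounds carry a factor $\sqrt{\log m}$, which is necessary in general. Our tight bound requires removing it for intersections of small probability.

### 1.3 DISCUSSIONS

**Conceptual contributions.** Theorem 1 prices an axiom in voters. The cost appears even in electorates that are single-peaked apart from about $\sqrt n$ or fewer ballots. It is not forced by the number of candidates alone, since the median rule avoids it.

**Technical contributions.** The lower bounds for Condorcet rules and Borda use *sweeps*, in which one random fluctuation carries the election across many near-ties. The upper bounds use an anti-concentration inequality for maxima of independent sums (Lemma 3) and a Gaussian estimate for polytopes of small measure (Lemma 4). The first uses exchangeable pairs [Stein, 1986]. The second uses the standard rotation between two Gaussian vectors, as in Kane [2011].

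**Generality of our setting.** All lower bounds use i.i.d. priors. Except for the median rule, the upper bounds also cover arbitrary preferences with independent turnout bounded away from 0 and 1. They hold even if the observer learns all the other ballots. Our bounds describe worst cases, and a particular electorate may leak much less.

## 2 PRELIMINARIES

There are $m\ge2$ candidates, and a ballot is a linear order over them. The *margin* of $a$ over $b$ is the number of ballots preferring $a$ to $b$ minus the number preferring $b$ to $a$. A *Condorcet winner* has a positive margin over every other candidate. A rule is *Condorcet consistent* if it elects this candidate, with probability one, whenever it exists.

- A *positional scoring rule* gives $s_j$ points for position $j$, where $s_1\ge\dots\ge s_m$ and $s_1>s_m$. Plurality, $k$-approval and Borda are examples.
- *Condorcet–plurality* elects the Condorcet winner if there is one, and otherwise the plurality winner.
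- *Copeland* maximizes the number of pairwise wins, with a fixed value in $[0,1]$ for a pairwise tie. *Maximin* maximizes the smallest margin.
- *STV* repeatedly deletes a candidate with the fewest first places among those remaining.
- The *median rule* orders the candidates in a fixed way and elects the $\lceil n/2\rceil$-th smallest first choice [Black, 1948].

Upper bounds assume that ties are broken by a fixed order. Lower bounds hold for any tie-breaking. We write $d_{TV}$ for total variation distance and $C$ for constants that may change between occurrences.

We use two published results.

**Fact A** (Nazarov's inequality; see Chernozhukov et al. [2017b]). *The maximum of $p$ jointly Gaussian variables, with arbitrary means and standard deviations at least $\sigma$, lies in any given interval of length $a$ with probability at most $(a/\sigma)(\sqrt{2\ln p}+2)$.*

**Fact B** (Chernozhukov et al. [2017a], Proposition 2.1, bounded case). *Let $S$ be a sum of $n$ independent random vectors in $[-1,1]^p$, and let each coordinate of $S$ have variance at least $\beta n$. Let $Z$ be Gaussian with the same mean and covariance. Every axis-parallel box $A$ satisfies*
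$$|\Pr(S\in A)-\Pr(Z\in A)|\le C_\beta\big(\ln^7(3pn)/n\big)^{1/6}.$$

## 3 DISTRIBUTIONAL DIFFERENTIAL PRIVACY OVER ALL I.I.D. PRIORS

**Definition 1 (Leakage).** A rule $r$ is *$(\epsilon,\delta,\Delta_{\rm iid})$-DDP* if, for every distribution $\pi$ on ballots, voter $i$, ballots $x,x'$ and set $\mathcal S$ of outcomes,
$$\Pr\big(r(x,X_{-i})\in\mathcal S\big)\le e^\epsilon\Pr\big(r(x',X_{-i})\in\mathcal S\big)+\delta ,$$
where the other ballots $X_{-i}$ are i.i.d. from $\pi$. The *leakage* $\delta(r)$ is the least such $\delta$ for $\epsilon=0$.

By continuity, requiring $\pi$ to have full support would change nothing. We call voter $i$ Alice.

**Example 1 (No protection).** Fix $m$ and let $n\to\infty$.

Under $k$-approval with $2\le k<m$, let the others rank $a,b$ on top and the remaining candidates uniformly at random. If Alice ranks one of $a,b$ first and the other last, her first choice wins with probability tending to one.

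Under maximin with $m\ge4$, let $A$ stand for two adjacent candidates $a,a'$ in random order. Give $A\succ b\succ c$, $b\succ c\succ A$ and $c\succ A\succ b$ probabilities $0.4,0.3,0.3$, with any other candidates last. The worst defeats of $b$ and $c$ are by about $0.4n$. Those of $a$ and $a'$ are against $c$, by about $0.2n$, and are exactly equal. Alice therefore decides between $a$ and $a'$ by placing $c$ between them.

The following lemma, a form of the Margulis–Russo formula, lets us prove lower bounds by moving a small group of voters.

**Lemma 1.** *For every rule $r$, possibly randomized, and all $\pi,\pi'$,*
$$d_{TV}\big(r(\pi^n),r(\pi'^n)\big)\le n\,d_{TV}(\pi,\pi')\,\delta(r).$$

*Proof.* Draw the ballots from $(1-t)\pi+t\pi'$. The derivative of $\Pr(r\in\mathcal S)$ in $t$ is
$$\sum_{i=1}^n\sum_x(\pi'(x)-\pi(x))\Pr\big(r(x,X_{-i})\in\mathcal S\big).$$
For fixed $i$, the probabilities differ by at most $\delta(r)$ as $x$ varies. So each inner sum has absolute value at most $d_{TV}(\pi,\pi')\delta(r)$. Integrate over $t\in[0,1]$. ∎

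For instance, use only two ballots, $a\succ b\succ\cdots$ and $b\succ a\succ\cdots$, with probabilities $\frac12\pm5/\sqrt n$, and then swap the probabilities. Suppose that on these ballots a rule follows every majority of at least $\sqrt n$ votes. By Chebyshev's inequality and Lemma 1, it leaks $\Omega(1/\sqrt n)$. We call this the *majority bound*.

**Proposition 1.** *The median rule leaks $\Theta(1/\sqrt n)$ for every $m$.*

*Proof.* Let $k=\lceil n/2\rceil$, let $Y_j$ be the $j$-th smallest first choice of the others, and let $c$ be Alice's first choice. A candidate $z<c$ wins exactly when $Y_k=z$. A candidate $z>c$ wins exactly when $Y_{k-1}=z$. Also, $c$ wins whenever $Y_k=c$.

Thus, whatever $c$ is, the law of the winner dominates the pointwise minimum of the laws of $Y_{k-1}$ and $Y_k$. The leakage under this prior is therefore at most $d_{TV}(Y_{k-1},Y_k)$.

Both variables are the same function of the corresponding order statistics of $n-1$ uniform variables on $[0,1]$. The densities of these two order statistics cross once, so their distance is $\max_u\Pr(\mathrm{Bin}(n-1,u)=k-1)=O(1/\sqrt n)$. The majority bound gives the reverse inequality. ∎

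Our other upper bounds control a stronger quantity.

**Definition 2 (Pivot probability).** Fix $\eta\in(0,\frac12]$ and consider two kinds of electorate with $n$ voters.

- **(I)** The ballots are i.i.d. from any distribution.
- **(II)** Each voter has an arbitrary fixed ranking. Independently of the others, she casts it with a probability in $[\eta,1-\eta]$ and otherwise abstains.

Let $\mathrm{piv}(r)$ be the supremum, over these electorates and over ballots $x$, of the probability that adding $x$ changes the winner.

Constants in bounds on $\mathrm{piv}$ may depend on $\eta$. With $n+1$ voters we have $\delta(r)\le2\,\mathrm{piv}(r)$, so taking $\eta=\frac12$ gives leakage bounds with absolute constants.

Running $r$ without Alice reproduces the winner except with probability $\mathrm{piv}(r)$. This is a simulator in the sense of Bassily et al. [2013], and it works even if the other ballots are revealed. By conditioning on the preferences, (II) covers any joint distribution of preferences.

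## 4 EXACT PRIVACY OF CONDORCET RULES

**Theorem 1 (Condorcet Rules).**

1. *Every Condorcet consistent rule, possibly randomized, has $\delta(r)=\Omega(\min\{1,m/\sqrt n\})$. This remains true if the rule need only elect Condorcet winners whose margins are all at least $\sqrt n/(200m)$.*
2. *If $n$ is odd and $m\ge5$, then for every $\epsilon\ge0$, a Condorcet consistent rule is $(\epsilon,\delta,\Delta_{\rm iid})$-DDP only if $\delta=\Omega(\min\{1,m/\sqrt n\})$. The constant does not depend on $\epsilon$.*
3. *Condorcet–plurality has $\mathrm{piv}=O(m/\sqrt n)$.*

### 4.1 OUR TOOL FOR LOWER BOUNDS: SWEEPS

A *$(k,d)$-sweep* gives each voter an independent label in $\{0,1,\dots,k,*\}$. The label $*$ has probability $d/n$. Each of $1,\dots,k-1$ has probability $\lambda/n$, where $\lambda=20\sqrt n/(k-1)$. Labels $0$ and $k$ share the rest equally.

Let $N_j$ count label $j$, let $K$ count label $*$, and put
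$$D_j=\sum_{i\ge j}N_i-\sum_{i<j}N_i\quad(1\le j\le k),\qquad H=2\cdot10^6\sqrt n/k .$$
The sequence $D_j$ is nonincreasing, since $D_j-D_{j+1}=2N_j$.

**Lemma 2.** *Let $2\le k\le\sqrt n/400$ and $400\le d\le n/10$. With probability at least $0.95$:*

- *(a) $K\ge d/2$;*
- *(b) $|D_i|<H$ and $|D_{i+1}|<H$ for some $1\le i<k$;*
- *(c) $|D_j+K|\ge\sqrt n/(400k)$ for every $j$.*

*Proof.* By Chebyshev, (a) fails with probability at most $0.01$. We have $\mathbb ED_1=-\mathbb ED_k=20\sqrt n$, and both variances are at most $n$. So $D_1>0\ge D_k$ except with probability $0.005$. For large $n$, also $N_0+N_k\ge n/2$ except with probability $0.001$.

Condition on $K,N_1,\dots,N_{k-1}$ with $N_0+N_k\ge n/2$. Each $D_j$ is then a constant plus $N_k-N_0$. The latter is a sum of at least $n/2$ fair signs, so it takes each value with probability at most $2/\sqrt n$. With $t=\sqrt n/(400k)\ge1$, condition (c) fails with probability at most $k\cdot3t\cdot2/\sqrt n=0.015$.

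Likewise, $D_i>0\ge D_{i+1}$ has conditional probability at most $4N_i/\sqrt n$. Since $\mathbb EN_i^2\le2\lambda^2$, the probability of such a sign change at an index with $2N_i\ge H$ is at most
$$\sum_{i=1}^{k-1}\frac{8\,\mathbb EN_i^2}{H\sqrt n}\le\frac{16(k-1)\lambda^2}{H\sqrt n}<0.007 .$$
A sign change with $2N_i<H$ gives (b). The failure probabilities sum to less than $0.05$. ∎

### 4.2 PROOF OF THEOREM 1: LOWER BOUNDS

For $m\le4$, the majority bound proves part 1. Otherwise let $k=\min\{\lfloor(m-1)/2\rfloor,\lfloor\sqrt n/400\rfloor\}$ and place $2k+1$ candidates on an axis:
$$a_0,\ b_1,\ a_1,\ b_2,\ a_2,\ \dots,\ b_k,\ a_k .$$
Any other candidates come last on all ballots.

A voter with label $j$ lists the axis from $a_j$ leftwards to $a_0$, and then from $b_{j+1}$ rightwards. Among the voters with numerical labels, each of $b_j,a_j$ has margin exactly $D_j$ over every candidate to its left.

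The voters labelled $*$ all cast $x$, or all cast $x'$, where
$$x:\ a_k\succ\dots\succ a_0\succ b_k\succ\dots\succ b_1,\qquad x':\ b_k\succ\dots\succ b_1\succ a_k\succ\dots\succ a_0 .$$
Let $j$ be the last index with $D_j>-K$, or $0$ if there is none.

- Under $x$, candidate $a_j$ has margin $D_j+K$ over everything to its left. For $l>j$, its margins over $a_l$ and $b_l$ are at least $-D_l-K$.
- Under $x'$, if $j\ge1$, the same statements hold for $b_j$. Its margin over $a_j$ is $K-D_j$.

**Part 1.** Take $d=4H$ and $t=\sqrt n/(400k)\ge\sqrt n/(200m)$. On the event of Lemma 2 we have $K\ge2H$, $j\ge1$ and $D_j<H$. Together with (c), this makes all the margins above at least $t$.

So with probability at least $0.95$, an $a$-candidate wins under $x$ and a $b$-candidate wins under $x'$. The two priors are within distance $d/n$. Lemma 1 gives $\delta(r)\ge0.9/d=\Omega(k/\sqrt n)$.

**Part 2.** Let the other $n-1$ voters draw labels with $d=0$, and let Alice cast $x$ or $x'$. Thus $K=1$ and every $D_l$ is even. Under $x$, an $a$-candidate is always the Condorcet winner. Under $x'$, a $b$-candidate is the Condorcet winner whenever some $D_l$ is zero.

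The events $\{D_l=0,\ N_l\ge1\}$ for $1\le l<k$ are disjoint. For each $l$, with probability at least $\frac12$ we have $N_l\ge1$ and $N_1+\dots+N_{k-1}\le80\sqrt n$. Given such counts, $D_l=0$ requires $N_k-N_0$ to take one value, of the correct parity and of absolute value at most $80\sqrt n$. By Stirling's formula this has probability $\Omega(1/\sqrt n)$.

Hence "a $b$-candidate wins" has probability $0$ under $x$ and $\Omega(k/\sqrt n)$ under $x'$. ∎

### 4.3 OUR TOOLS FOR UPPER BOUNDS: NEAR-TIES

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent. For $b$ in a finite set, let $S_b=\beta_b+\sum_jh_b(X_j)$, where $\beta_b$ is a constant, $|h_b|\le R$ and $\operatorname{Var}S_b\ge v>0$. Put*
$$M=\max_bS_b,\qquad G=\max_b(S_b-\mathbb ES_b)_+ .$$
*For $L>0$ and $\mathcal E=\{M\le L+5R\}$,*
$$\Pr(|M|\le R)\le\frac{12R}{v}\Big(\mathbb E[G\mathbf 1_{\mathcal E}]+\frac{2nR^2}{L}\Pr(\mathcal E)\Big).\tag{1}$$
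*Consequently,*
$$\Pr(|M|\le R)\le\frac{12R}{v}\Big(\sum_b\operatorname{Var}S_b\Big)^{1/2}.\tag{2}$$

*Proof.* Let $\psi$ rise linearly from $0$ at $-3R$ to $1$ at $3R$, fall linearly to $0$ at $3R+L$, and vanish elsewhere. Its antiderivative $\Psi$ is nondecreasing.

Let $b^*$ be the first index attaining $M$. Replace $X_j$ by an independent copy $X_j'$ and call the new maximum $M_j$. Put $\xi_j=h_{b^*}(X_j')-h_{b^*}(X_j)$. Then $M_j$ has the law of $M$, $M_j\ge M+\xi_j$, and $|\xi_j|\le2R$. Taylor's formula gives
$$0\ge\mathbb E[\Psi(M+\xi_j)-\Psi(M)]\ge\mathbb E\Big[\psi(M)\xi_j+\frac{\xi_j^2}{12R}\mathbf 1_{|M|\le R}-\frac{\xi_j^2}{2L}\mathbf 1_{\mathcal E}\Big].$$
Given $X=(X_1,\dots,X_n)$, the index $b^*$ is fixed, so
$$\sum_j\mathbb E[\xi_j\mid X]\ge-G,\qquad v\le\sum_j\mathbb E[\xi_j^2\mid X]\le4nR^2 .$$
Sum over $j$ and use $0\le\psi(M)\le\mathbf 1_{\mathcal E}$ to obtain (1). For (2), let $L\to\infty$ and use $\mathbb EG^2\le\sum_b\operatorname{Var}S_b$. ∎

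The next lemma says that slightly enlarging a polytope of very small Gaussian measure adds, up to a constant, no more measure than enlarging one halfspace.

**Lemma 4 (proof in Appendix A).** *Let $Z_1,\dots,Z_p$ be jointly Gaussian with variance $1$ and arbitrary means, and let $F(t)=\Pr(\max_bZ_b\le t)$. If $\Lambda\ge10\sqrt{\ln(3p)}$ and $\kappa=\Lambda^{-7}$, then*
$$F(\kappa)\le C\big(\kappa+\Lambda F(0)\big)$$
*for an absolute constant $C$.*

To apply these lemmas, extend each function $h$ of a ballot by $0$ on abstentions. Write $S_h=\sum_jh(X_j)$ and $Q_h=\sum_j\mathbb Eh(X_j)^2$, so that $\operatorname{Var}S_h\le Q_h$. Call $h$ *balanced* if $\operatorname{Var}S_h\ge\eta Q_h$.

In case (II), every $h$ is balanced. In case (I), $\operatorname{Var}S_h=Q_h-(\mathbb ES_h)^2/n$, so an unbalanced $h$ has $(\mathbb ES_h)^2>nQ_h/2$. Chebyshev's inequality then gives:

> **(U)** If $h$ is unbalanced, then except with probability $4/n$, the sum $S_h$ has the sign of its mean and $|S_h|>\sqrt{nQ_h/8}$.

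In both cases the expected turnout $\nu$ is at least $\eta n$. The actual turnout is at least $\eta n/2$ except with probability $O(1/n)$.

### 4.4 PROOF OF THEOREM 1: UPPER BOUND

We may assume that $m\le\sqrt n$ and that $n$ is large in terms of $\eta$. An added ballot changes the outcome only by changing the plurality winner or by changing whether some candidate is the Condorcet winner. The first event has probability $O(\sqrt{m/n})$ by Theorem 2, whose proof does not use this section. The second requires that, for some $a$, the largest margin of an opponent over $a$ lies in $[-1,1]$.

Call a pair of candidates balanced if its comparison function is balanced. Its margin then has variance at least $\eta^2n$. The conclusion of (U) holds for all unbalanced pairs except with probability $2m^2/n\le2m/\sqrt n$.

Discard each candidate that has an unbalanced opponent with positive expected margin over it. Also discard each candidate with no balanced opponent. For each remaining $a$, let $M_a$ be the largest margin over $a$ of a balanced opponent. It suffices to prove
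$$\sum_a\Pr(|M_a|\le1)=O(m/\sqrt n).\tag{3}$$
Any two remaining candidates form a balanced pair, since otherwise one would have been discarded. The events $\{M_a<0\}$ are therefore disjoint, and their probabilities $q_a$ satisfy $\sum_aq_a\le1$.

Set $\Lambda=10\sqrt{\ln(3m)}$ and $\kappa=\Lambda^{-7}$. Fix $a$ and let $\mathcal E=\{M_a\le\kappa\eta\sqrt n\}$. Divide each margin entering $M_a$ by its standard deviation, and define $F$ from the Gaussian vector with the same means and covariances. Let $\rho=C(\ln^7(3mn)/n)^{1/6}$. Fact B, Lemma 4 and Fact B again give
$$\Pr(\mathcal E)\le F(\kappa)+\rho\le C\big(\kappa+\Lambda(q_a+\rho)\big).$$

Hoeffding's inequality gives $\Pr(G>u\sqrt n)\le me^{-u^2/2}$. Hence $\mathbb E[G\mathbf 1_{\mathcal E}]\le\sqrt n\,(1+\Lambda\Pr(\mathcal E))$. Apply (1) with $R=1$, $v=\eta^2n$ and $L=\kappa\eta\sqrt n-5\ge\kappa\eta\sqrt n/2$:
$$\Pr(|M_a|\le1)\le\frac C{\sqrt n}\Big(1+\frac{\Pr(\mathcal E)}\kappa\Big)\le\frac C{\sqrt n}\big(1+\Lambda^8q_a+\Lambda^8\rho\big).$$
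We have $\Lambda^8=O(m)$. Since $m\le\sqrt n$, we also have $\Lambda^8\rho=O(1)$. Summing over $a$ proves (3). ∎

## 5 EXACT PRIVACY OF COMMONLY-USED RULES

### 5.1 PLURALITY AND POSITIONAL SCORING RULES

**Theorem 2.** *Plurality has $\mathrm{piv}=O(\sqrt{m/n})$. If $n\ge m^3$, every positional scoring rule leaks $\Omega(\sqrt{m/n})$.*

*Proof.* **Upper bound.** Assume $n\ge4m/\eta$, and let $N_c$ count the first places of $c$. A ballot for $a$ matters only if $|N_a-\max_{b\ne a}N_b|\le1$. If turnout is at least $\eta n/2$, this forces $N_a\ge\eta n/(4m)$.

In case (II), $N_a$ is independent of the other counts, which leave it at most three relevant values $t$. Each has probability $O(1/\sqrt t)$. Indeed, use Chebyshev if $\mathbb EN_a\le t/2$. Otherwise $\operatorname{Var}N_a\ge\eta t/2$, and (2) applies to $N_a-t$.

In case (I), draw $N_a$ from its binomial law. Take the other votes to be the first $n-N_a$ terms of an independent sequence of votes conditioned not to be for $a$. Given this sequence, $N_a-\max_{b\ne a}N_b$ is strictly increasing in $N_a$. Again there are at most three relevant values $t$, all at most $(n+1)/2$. By Stirling's formula, $\max_p\Pr(\mathrm{Bin}(n,p)=t)=O(1/\sqrt t)$.

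**Lower bound.** The majority bound covers $m=2$. For $m\ge3$, normalize $s_1=1$ and $s_m=0$. Let $\bar s$ be the average score and $g=1-s_2$. Put $\alpha=\min\{1,12/(mg)\}$, with $\alpha=1$ if $g=0$.

Let $J=1$ with probability $\alpha$, and otherwise draw $J$ uniformly from $\{1,\dots,m-1\}$. Put $a,b$ in positions $J,J+1$ in random order, and fill the other positions uniformly.

When $J=1$, the mean score of $a$ exceeds $\bar s$ by at least
$$\Big(\frac12-\frac1m\Big)g+\frac{1-g}m\ge\max\Big\{\frac g6,\frac1{2m}\Big\}.$$
When $J$ is uniform, the excess is $(\bar s-\frac12)/(m-1)\ge-1/m$. Overall, $a$ and $b$ have mean score at least $\bar s+1/(2m)$, so every other candidate has mean at most $\bar s$. The score difference of $a$ and $b$ has mean zero and second moment at most $\alpha g^2+1/(m-1)\le14/m$.

Now mix in, with probability $d/n$ where $d=100\sqrt{n/m}$, a ballot with $a$ first and $b$ last. By Chebyshev, $a$ outscores $b$ with probability at least $0.98$. By Hoeffding, it outscores all the others except with probability $me^{-n/(32m^2)}<0.01$. Exchanging $a$ and $b$ in the added ballot makes $b$ win instead. Lemma 1 gives leakage $\Omega(1/d)$. ∎

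### 5.2 BORDA

**Theorem 3.** *Borda has $\mathrm{piv}=O(m^2/\sqrt n)$ and leaks $\Omega(\min\{1,m^2/\sqrt n\})$.*

*Proof.* **Upper bound.** Assume $n\ge m^4$. Fix $a$, and let $h_b$ be the score of $b$ minus that of $a$ on one ballot. An added ballot can unseat $a$ only if $|\max_{b\ne a}S_{h_b}|\le m$. By (U), unbalanced functions contribute $O(m^2/n)$ over all $a$ and $b$.

For $l\ge0$, let $\mathcal B_l$ contain those $b$ for which $h_b$ is balanced and $4^l\nu\le Q_{h_b}<4^{l+1}\nu$. On each cast ballot, the values $h_b$ are distinct nonzero integers. Thus the groups cover all balanced $h_b$, and any $t$ of the values have squares summing to at least $t^3/12$. It follows that $|\mathcal B_l|\le7\cdot2^l$. By (2),
$$\Pr\Big(\big|\max_{b\in\mathcal B_l}S_{h_b}\big|\le m\Big)\le\frac{12m\sqrt{7\cdot2^l\cdot4^{l+1}\nu}}{\eta4^l\nu}\le\frac{Cm\,2^{-l/2}}{\sqrt n}.$$
Sum over $l$ and $a$.

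**Lower bound.** The majority bound covers $m\le8$. Otherwise use a sweep with $k=\min\{\lfloor(m-1)/4\rfloor,\lfloor n^{1/4}\rfloor\}$ and $d=4H/k$. Take axis candidates $-k,\dots,2k$ and $k$ padding candidates. Any others come last on all ballots.

A voter with label $p$ ranks the axis by distance from $p+\frac14$, followed by the padding. For $0\le j\le k$, the number of candidates she places above $j$ is $2(p-j)$ if $j\le p$, and $2(j-p)-1$ otherwise. For any axis candidate $j$, let $W(j)$ be the total number of candidates placed above $j$ by the voters with numerical labels. Then
$$W(j)-W(j-1)=-2D_j-N_{j-1}\qquad(1\le j\le k).$$

Call either the even or the odd members of $\{0,\dots,k\}$ *favored*. Voters labelled $*$ rank the favored candidates first, then the padding, then the rest of the axis. No padding candidate can win.

Work on the event of Lemma 2, with $i$ as in (b). From the $*$ voters, each favored candidate gains at least $Kk\ge2H$ points over each unfavored axis candidate. Moreover:

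- For $0\le j\le i$, we have $W(j+1)-W(j)\le-2D_{i+1}<2H$.
- For $i<j\le k$, we have $W(j-1)-W(j)\le2D_{j-1}\le2D_i<2H$.
- We have $W(j)\ge W(0)$ for $j<0$, and $W(j)\ge W(k)$ for $j>k$.

Hence each unfavored axis candidate is outscored by a favored one. The winner thus reveals the favored parity with probability at least $0.95$. Lemma 1 gives leakage at least $0.9/d=\Omega(k^2/\sqrt n)$. ∎

### 5.3 COPELAND AND STV

**Theorem 4 (proof in Appendix B).** *Copeland has $\mathrm{piv}=O(m^2/\sqrt n)$. If $n\ge m^{16}$, it leaks $\Omega(m^2/\sqrt n)$.*

**Theorem 5.** *STV has $\mathrm{piv}=O(3^m/\sqrt n)$ and leaks $\Omega(\min\{1,1.2^m/\sqrt n\})$.*

In particular, $O(\log n)$ candidates suffice to make the leakage of STV a constant.

*Proof.* **Upper bound.** We use the standard device of batch elimination. Compare the counts with and without the added ballot. Suppose both have reached the same set $A$ of $r\ge2$ candidates. Without that ballot, let the first-place counts within $A$ be $n_1\le\dots\le n_r$, with partial sums $T_k$.

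If $T_k+1<n_{k+1}$ for some $k<r$, both runs next eliminate exactly the $k$ weakest candidates, and so meet again. If the winners differ, the runs must therefore reach a common set with $n_{k+1}\le T_k+1$ for all $k<r$. There,
$$n_2-n_1\le1,\qquad T_r+1\le2^{r-2}(T_2+1).$$
Put $v=\eta n2^{-m}$. We may assume $v\ge1$. If turnout is at least $\eta n/2$, then $n_1+n_2\ge v$.

Fix $A$ and $a,b\in A$. Let $h$ be $1$ or $-1$ when the first choice within $A$ is $a$ or $b$ respectively, and $0$ otherwise. We bound the probability that $|S_h|\le1$ and $\sum_jh(X_j)^2\ge v$. If $Q_h\le v/2$, Chebyshev gives $2/v$. Otherwise (2) or (U) gives $O(1/\sqrt v)$. Summing over $A,a,b$ gives $O(m^22^{3m/2}/\sqrt n)=O(3^m/\sqrt n)$.

**Lower bound.** Choose the largest $k\le m-2$ for which $w=n/(3\cdot1.5^k-1)\ge10^6$. Use the following ballots, where $w_j=1.5^jw$ and $d=10\sqrt w$.

| Ballot | Probability |
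|---|---|
| $a\succ b\succ\cdots$ | $(w+d)/n$ |
| $b\succ a\succ\cdots$ | $(w-d)/n$ |
| $c_j\succ a\succ b\succ\cdots$ for $1\le j\le k$ | $w_j/n$ |

By Chebyshev, with probability at least $0.95$, candidate $a$ has more first places than $b$ and all counts are within $5\%$ of $w,w,w_1,\dots,w_k$.

Candidates with no votes go first. Then $b$ goes and transfers to $a$. Once $c_1,\dots,c_{j-1}$ have also gone, $a$ holds at least $0.95(2w_j-w)>1.05w_j$ votes, so $c_j$ goes next. Thus $a$ wins.

Reversing the sign of $d$ makes $b$ win in the same way. Lemma 1 gives leakage $\Omega(1/\sqrt w)$. Finally, either $k=m-2$ and $w=O(n/1.5^m)$, or $w\le2\cdot10^6$. ∎

## 6 SUMMARY AND FUTURE WORK

Over all i.i.d. priors, the best Condorcet consistent rule needs $\Theta(m^2)$ voters to bring its leakage below a sufficiently small constant. Borda needs $\Theta(m^4)$ and STV needs $2^{\Theta(m)}$, while $O(m)$ voters suffice for plurality.

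We have not determined the base of the exponential for STV. Our matching lower bounds for scoring rules and Copeland require $n\ge m^3$ and $n\ge m^{16}$ respectively. The median rule avoids all dependence on $m$ by using a fixed order of the candidates, and it would be interesting to know how close a rule can come without one.

## References

- R. Bassily, A. Groce, J. Katz and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. *FOCS*, 2013.
- R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. *Asiacrypt*, 2011.
- D. Black. On the rationale of group decision-making. *Journal of Political Economy*, 1948.
- V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.
- V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 2017a.
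- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017b.
- Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 2011.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- Z. Li, A. Liu, L. Xia, Y. Cao and H. Wang. Trading off voting axioms for privacy. arXiv:2307.07219, 2023.
- A. Liu, Y. Lu, L. Xia and V. Zikas. How private are commonly-used voting rules? *UAI*, 2020. arXiv:1805.05750.
- D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- E. Mossel, A. Procaccia and M. Rácz. A smooth transition from powerlessness to absolute power. *JAIR*, 2013.
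- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- R. O'Donnell, R. Servedio and L.-Y. Tan. Fooling polytopes. *STOC*, 2019.
- S. Sakaue, K. Fujii, S. Kumabe and Y. Yoshida. Sensitivity and differential privacy in metric voting with distortion below three. arXiv:2607.26388, 2026.
- C. Stein. *Approximate Computation of Expectations*. IMS, 1986.
- L. Xia. How likely are large elections tied? *EC*, 2021.
- L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. *EC*, 2008.

## A Proof of Lemma 4

Write $Z_b=\mu_b+\langle u_b,X\rangle$, where $X$ is a standard Gaussian vector and $\|u_b\|=1$. Let $Y$ be an independent copy of $X$, and put
$$Z_b(s)=\mu_b+\langle u_b,X\cos s+Y\sin s\rangle,\qquad f(s)=\max_bZ_b(s).$$
For each $s$, the vector $X\cos s+Y\sin s$ and its derivative are independent standard Gaussians.

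Let $\mathcal G$ be the event that $\langle u,X\rangle^2+\langle u,Y\rangle^2\le\Lambda^2\|u\|^2$ for every $u$ of the form $u_b$ or $u_b+u_{b'}$ with $b\ne b'$. Then $\Pr(\mathcal G^c)\le p^2e^{-\Lambda^2/2}\le\kappa$. On $\mathcal G$, we have $|Z_b'(s)|,|Z_b''(s)|\le\Lambda$ for all $b$ and $s$.

**Step 1: reduction to a hitting probability.** For $0<\ell\le1/(2\Lambda)$, let
$$P_\ell=\Pr\Big(\mathcal G\text{ and }\min_{[0,\ell]}f\le\kappa\Big).$$
Let $b(s)$ be the first index attaining $f(s)$. Let $T$ be the set of $s\in[0,\ell]$ with $0<f(s)\le\kappa$ and $Z'_{b(s)}(s)\ge1$. By independence of position and derivative, its Lebesgue measure satisfies
$$\mathbb E|T|=\ell\,(F(\kappa)-F(0))\Pr(N(0,1)\ge1).$$

On $\mathcal G$, if $s\in T$, then $Z'_{b(s)}\ge\frac12$ throughout $[0,\ell]$. So $f>\kappa$ on $[s+2\kappa,\ell]$. Hence $|T|\le2\kappa$ on $\mathcal G$, and $\mathbb E|T|\le2\kappa P_\ell+\ell\kappa$. Therefore
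$$F(\kappa)\le F(0)+C\kappa\,(1+P_\ell/\ell).\tag{4}$$

Call a pair $b,b'$ *opposite* if $\|u_b+u_{b'}\|\le\Lambda^{-2}$. On $\mathcal G$, such a pair has $Z_b(s)+Z_{b'}(s)$ within $1/\Lambda$ of $\mu_b+\mu_{b'}$ for all $s$.

**Step 2: some opposite pair has $\mu_b+\mu_{b'}\ge-3/\Lambda$.** Take $\ell=1/(2\Lambda)$. On $\mathcal G$, the inequality $f(s)\le\kappa$ implies $-4/\Lambda-\kappa\le Z_b(s)\le\kappa$. If this happens for some $s\in[0,\ell]$, Taylor's formula gives
$$|Z_b(0)|\le6/\Lambda+\ell\,|Z_b'(0)|.$$
The variables $Z_b(0)$ and $Z_b'(0)$ are independent Gaussians of variance one, and the second is centered. So $P_\ell\le C\ell$, and (4) proves the lemma in this case.

**Step 3: every opposite pair has $\mu_b+\mu_{b'}<-3/\Lambda$.** Take $\ell=\Lambda^{-4}$. On $\mathcal G$, the tangent line $\widetilde Z_b(s)=Z_b(0)+sZ_b'(0)$ is within $\Lambda\ell^2=\kappa$ of $Z_b(s)$ on $[0,\ell]$. Put
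$$g=\min_{s\in[0,\ell]}\max_b\widetilde Z_b(s).$$
Then $P_\ell\le\Pr(\mathcal G,\ g<-2\kappa)+\Pr(\mathcal G,\ |g|\le2\kappa)$.

On the first event, $f<-\kappa$ somewhere in $[0,\ell]$. As $f$ is $\Lambda$-Lipschitz, $f\le0$ on a subset of $[0,\ell]$ of measure at least $\kappa/\Lambda$. The expected measure of $\{s\in[0,\ell]:f(s)\le0\}$ is $\ell F(0)$. By Markov's inequality, the first event has probability at most $\ell\Lambda F(0)/\kappa$.

For the second event, condition on $Y$, which fixes all the slopes. Form a list of at most $p^2$ affine functions of $X$:

- For each $b$, include $\min_{[0,\ell]}\widetilde Z_b$.
- For each non-opposite pair whose slopes have opposite signs, include the height at which the two lines cross. It equals $\theta Z_b(0)+(1-\theta)Z_{b'}(0)$, where $\theta\in(0,1)$ depends only on $Y$.

Every member of the list is at most $g$. At a point attaining $g$, either some line of height $g$ attains its own minimum over $[0,\ell]$, or two lines with slopes of opposite signs cross at height $g$. On $\mathcal G\cap\{g\ge-2\kappa\}$, these two cannot be an opposite pair, since that would give $2g<-2/\Lambda+2\kappa<-4\kappa$. So on the second event, $g$ equals the maximum of the list.

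Unit vectors satisfy $\|\theta u_b+(1-\theta)u_{b'}\|\ge\|u_b+u_{b'}\|/2$. Each member of the list therefore has conditional standard deviation at least $\Lambda^{-2}/2$. By Fact A, the second event has probability at most $4\kappa\cdot2\Lambda^2\cdot\Lambda=8\ell$.

Thus $P_\ell/\ell\le8+\Lambda F(0)/\kappa$, and (4) completes the proof. ∎

## B Proof of Theorem 4

**Upper bound.** An added ballot matters only if some margin lies in $[-1,1]$. By (2) and (U), this has probability $O(1/\sqrt n)$ for each pair.

**Lower bound.** The majority bound covers $m<36$. Otherwise let $p\ge5$ be the largest odd integer with $7p+1\le m$. Take *contenders* $c_1,\dots,c_p$, *opponents* $u_l,v_l$ for $1\le l\le2p$, a set of $2p$ *fillers*, and a candidate $z$.

Prescribe all contests other than those between contenders and opponents as follows.

- The contenders form a regular tournament and beat all fillers.
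- Each opponent beats at most $2p$ opponents and exactly $p$ fillers. Each filler beats exactly $2p$ opponents. Contests among fillers are arbitrary.
- Candidate $z$ beats all contenders, all fillers and exactly $(3p+1)/2$ opponents.
- Any remaining candidates lose to all of these. We omit those wins from the scores.

Then $z$ scores $(9p+1)/2$, while every opponent and filler scores at most $4p+1$, which is smaller. A contender scores $(5p-1)/2$ plus its points against opponents.

Let $s=20\sqrt n/(p^2-1)\le\sqrt n$. Choose thresholds so that $t_{i,2l-1}=t_{i,2l}$, for $1\le i,l\le p$, runs through the $p^2$ points of spacing $s$ in $[-10\sqrt n,10\sqrt n]$. Define a skew-symmetric matrix $E$ by
$$E(c_i,u_l)=-t_{il},\qquad E(c_i,v_l)=t_{il},$$
and by $E=21\sqrt n$ on each prescribed win.

Build a prior from three parts.

1. Following McGarvey [1953], for each pair with $E(a,b)>0$, take two ballots that both prefer $a$ to $b$ and disagree on every other pair. Give each probability $E(a,b)/(2n)$.
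2. Give probability $6s/n$ to a special ballot that ranks the contenders first. A second prior uses one that ranks them last.
3. Split the remaining probability equally between a ballot $\sigma$ and its reverse. Here $\sigma$ ranks all $v_l$ above the contenders and all $u_l$ below them.

Let $K$ count the special ballots. Let $Z$ be the number of copies of $\sigma$ minus the number of its reverse in the third part. The first part contributes to each margin with mean given by $E$ and variance at most $11m^2\sqrt n$.

We have $s\ge980\sqrt n/m^2$ and $n\ge m^{16}$. By Chebyshev and a union bound, with probability at least $0.95$ all these contributions are within $s$ of their means, $|Z|\le10\sqrt n$, and $3s\le K\le9s$.

On this event, all prescribed contests come out as prescribed. Up to an error of $s$, the margins of $c_i$ over $u_l$ and $v_l$ are
$$Z-t_{il}\pm K\qquad\text{and}\qquad t_{il}-Z\pm K,$$
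with plus signs under the first prior and minus signs under the second.

Under the second prior, $c_i$ loses at least one of these two contests for every $l$. It scores at most $(9p-1)/2$, so $z$ wins.

Under the first prior, $c_i$ wins at least one of the two for every $l$, and wins both when $|Z-t_{il}|\le s$. For some $i$, this happens for two values of $l$. That contender scores at least $(9p+3)/2$, so $z$ loses.

Lemma 1 now gives leakage at least $0.9/(6s)=\Omega(m^2/\sqrt n)$. ∎
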